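# Fictitious Play in Regularized Mean Field Games: A Convergence Proof Without Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-regularized equilibria describe large populations of imperfectly rational agents. Eich, Fabian, Cui and Koeppl showed that continuous-time fictitious play learns such equilibria in monotone mean field games, with exploitability $\mathcal O(1/\tau)$ after run time $\tau$. Their proof, like its predecessors for population games, differentiates a Lyapunov function by means of an envelope theorem. We give a short, self-contained proof in which nothing is differentiated. It rests on one observation: the regret with respect to the average play of a time window is no larger at the end of that window than at its start. Under the original assumptions, we bound the exploitability by its initial value divided by $\tau$. The same argument covers unregularized games, Lipschitz rewards and receding horizon equilibria.

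## 1 Introduction

Mean field games (MFGs) replace a game among many similar agents by the interaction of one agent with a population distribution (Lasry and Lions 2007). A basic method for learning their equilibria is fictitious play (FP), which keeps responding optimally to the average of past play. For finite monotone MFGs, Perrin et al. (2020) showed that the exploitability of continuous-time FP decays at rate $\mathcal O(1/\tau)$.

Eich et al. (2024) study several models of bounded rationality in MFGs. Their main convergence theorem (Thm. 2 there) establishes the same rate for entropy-regularized equilibria (RE), and their result for receding horizon (RH) equilibria (Thm. 3 there) is deduced from it. This convergence theorem is the subject of the present paper.

The method behind these results is well established. It appears for zero-sum games in Harris (1998) and Hofbauer and Sorin (2006), for exact and perturbed best responses in monotone population games in Hofbauer and Sandholm (2007, 2009), and for monotone variational inequalities in Chen, Kizilkale, and Arcak (2024). Recent work on the Frank–Wolfe method builds on it (Hough 2026; Harks 2026). In the monotone setting, one differentiates the optimality gap with an envelope theorem, discards a term using the sign of the reward Jacobian, and integrates the resulting differential inequality. With regularization, one also differentiates the entropy, which is singular at zero probabilities.

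We compare two times directly instead. Between these times, the population moves towards the average of what was played in between. By monotonicity, such a move cannot increase the regret with respect to that average. Over a short window the average is nearly a best response, and the theorem follows.

The paper contains:

- a complete proof of the convergence theorem from Jensen's inequality, a two-time inequality and compactness;
- a single treatment of all temperatures $\alpha\ge 0$, which needs neither unique nor continuous best responses;
- an explicit $\mathcal O(1/\tau)$ bound for sequential RH learning.

## 2 Equilibria in MFGs

This section recalls the model and the equilibrium notion of Eich et al. (2024).

*Notation: $\mathcal P(\mathcal X)$ is the set of probability vectors on a finite set $\mathcal X$. Inner products and norms are Euclidean. The entropy is $\mathcal H(q)=-\sum_u q(u)\log q(u)$, with $0\log 0=0$.*

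### Mean Field Games

Fix finite state and action spaces $\mathcal X$ and $\mathcal U$, times $\mathcal T=\{0,\dots,T-1\}$, an initial distribution $\mu_0$, transition kernels $p_t$ and rewards $R_t$. The set of Markov policies is $\Pi=\mathcal P(\mathcal U)^{\mathcal X\times\mathcal T}$. A policy $\pi$ induces the mean field (MF) $\mu^\pi\in\mathcal P(\mathcal X)^{\mathcal T}$ given by $\mu^\pi_0=\mu_0$ and

$$
\mu^\pi_{t+1}(x')=\sum_{x,u}\mu^\pi_t(x)\,\pi_t(u\mid x)\,p_t(x'\mid x,u,\mu^\pi_t). \tag{1}
$$

### Regularized Equilibria

Fix a temperature $\alpha\ge 0$. An agent who uses $\pi$ against an MF $\mu$ receives

$$
J_\alpha(\pi,\mu)=\mathbb E\Big[\sum_{t\in\mathcal T}\Big(R_t(x_t,u_t,\mu_t)+\alpha\,\mathcal H(\pi_t(\cdot\mid x_t))\Big)\Big],
$$

where $x_0\sim\mu_0$, $u_t\sim\pi_t(\cdot\mid x_t)$ and $x_{t+1}\sim p_t(\cdot\mid x_t,u_t,\mu_t)$. A *best response* to $\mu$ is a maximizer of $J_\alpha(\cdot,\mu)$ over $\Pi$.

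**Definition 1 (Exploitability and RE).** The exploitability of $\pi\in\Pi$ is

$$
\mathcal E^{\mathrm{RE}}(\pi)=\max_{\pi'\in\Pi}J_\alpha(\pi',\mu^\pi)-J_\alpha(\pi,\mu^\pi).
$$

A policy with zero exploitability is an RE if $\alpha>0$, and a Nash equilibrium if $\alpha=0$.

## 3 Learning Regularized MF Equilibria

We now state and prove the convergence theorem. The appendix contains only the proofs of side results, none of which is used for the theorem.

**Fictitious play.** Superscripts $s,\sigma,\tau$ denote algorithm time, while the subscript $t$ denotes time within the game.

**Definition 2 (FP path).** An FP path is a measurable map $s\mapsto\pi^s\in\Pi$ on $[0,\infty)$ with averages

$$
\bar\mu^\tau=\frac1\tau\int_0^\tau\mu^{\pi^s}\,\mathrm ds,\qquad
\bar\mu^\tau_t(x)\,\bar\pi^\tau_t(u\mid x)=\frac1\tau\int_0^\tau\mu^{\pi^s}_t(x)\,\pi^s_t(u\mid x)\,\mathrm ds, \tag{2}
$$

such that $\pi^s$ equals an arbitrary initial policy $\pi^0$ for $s\le1$ and is a best response to $\bar\mu^s$ for $s>1$. Where $\bar\mu^\tau_t(x)=0$, the distribution $\bar\pi^\tau_t(\cdot\mid x)$ is arbitrary.

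For $\alpha>0$, the softmax of the soft state-action values is a best response (see, e.g., Cui and Koeppl 2021). With this choice, Def. 2 is the continuous-time generalized FP for RE of Eich et al. (2024, App. C). We work under their two assumptions.

**Assumption 1 (Monotonicity).** The rewards have the form $R_t(x,u,\nu)=r_t(x,\nu)+\bar r_t(x,u)$, where $r_t$ is differentiable in $\nu$. For all $t\in\mathcal T$ and $\nu,\nu'\in\mathcal P(\mathcal X)$,

$$
\sum_{x}\big(\nu(x)-\nu'(x)\big)\big(r_t(x,\nu)-r_t(x,\nu')\big)\le0 .
$$

**Assumption 2.** The kernels $p_t(x'\mid x,u)$ have no MF argument.

**Theorem 1.** *Under Assms. 1 and 2, for every $\alpha\ge0$, every FP path satisfies*

$$
\mathcal E^{\mathrm{RE}}(\bar\pi^\tau)\le\frac{\mathcal E^{\mathrm{RE}}(\pi^0)}{\tau}\qquad\text{for all }\tau\ge1 .
$$

**Averaged policies.** By Assm. 2, an agent using $\pi$ has state distributions $\mu^\pi$ whatever the population does. Writing $r(\mu)=(r_t(x,\mu_t))_{t,x}$, we therefore have

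$$
J_\alpha(\pi,\mu)=\langle r(\mu),\mu^\pi\rangle+c(\pi),\qquad
c(\pi)=\sum_{t,x}\mu^\pi_t(x)\,h_{t,x}\big(\pi_t(\cdot\mid x)\big),
$$

where $h_{t,x}(q)=\sum_u q(u)\bar r_t(x,u)+\alpha\mathcal H(q)$ is continuous and concave.

**Lemma 1.** *We have $\mu^{\bar\pi^\tau}=\bar\mu^\tau$ and $c(\bar\pi^\tau)\ge\frac1\tau\int_0^\tau c(\pi^s)\,\mathrm ds$.*

*Proof.* Average Eq. (1) for $\pi^s$ over $s\in[0,\tau]$. By Eq. (2), the result says that $\bar\mu^\tau$ solves Eq. (1) for $\bar\pi^\tau$, which is the first claim.

If $\bar\mu^\tau_t(x)>0$, then $\bar\pi^\tau_t(\cdot\mid x)$ is the mean of $\pi^s_t(\cdot\mid x)$ under the probability density $\mu^{\pi^s}_t(x)/(\tau\bar\mu^\tau_t(x))$ on $[0,\tau]$. Jensen's inequality gives

$$
\bar\mu^\tau_t(x)\,h_{t,x}\big(\bar\pi^\tau_t(\cdot\mid x)\big)\ge\frac1\tau\int_0^\tau\mu^{\pi^s}_t(x)\,h_{t,x}\big(\pi^s_t(\cdot\mid x)\big)\,\mathrm ds .
$$

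If $\bar\mu^\tau_t(x)=0$, both sides vanish. Summing over $t$ and $x$ proves the second claim. ∎

**Regret.** Recording $c(\pi)$ as an extra coordinate makes the objective linear. Put

$$
z(\pi)=(\mu^\pi,c(\pi)),\qquad f^\tau=(r(\bar\mu^\tau),1),\qquad\text{so that}\qquad J_\alpha(\pi,\bar\mu^\tau)=\langle f^\tau,z(\pi)\rangle .
$$

Let $z^s=z(\pi^s)$ and $\bar z^\tau=\frac1\tau\int_0^\tau z^s\,\mathrm ds$. Let $K$ be the convex hull of the compact set $z(\Pi)$. Then $K$ is compact, and $z^s$ maximizes $\langle f^s,\cdot\rangle$ over $K$ for $s>1$.

Define the regret with respect to $y\in K$, and the maximal regret, by

$$
D(y,\tau)=\tau\,\langle f^\tau,\,y-\bar z^\tau\rangle,\qquad G(\tau)=\max_{y\in K}D(y,\tau).
$$

Lemma 1 gives $J_\alpha(\bar\pi^\tau,\mu^{\bar\pi^\tau})\ge\langle f^\tau,\bar z^\tau\rangle$. Together with $\bar z^1=z(\pi^0)$, this yields

$$
\tau\,\mathcal E^{\mathrm{RE}}(\bar\pi^\tau)\le G(\tau),\qquad G(1)=\mathcal E^{\mathrm{RE}}(\pi^0). \tag{3}
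$$

The next lemma is the only place where monotonicity enters.

**Lemma 2 (Window inequality).** *Let $1\le\sigma<\tau$, and let $a^\sigma=\frac1{\tau-\sigma}\int_\sigma^\tau z^s\,\mathrm ds\in K$. Then for all $y\in K$,*

$$
D(y,\tau)-D(y,\sigma)\le\langle\tau f^\tau-\sigma f^\sigma,\;y-a^\sigma\rangle .
$$

*Proof.* Both sides are affine in $y$ with the same linear part, so it suffices to take $y=a^\sigma$. Since $\tau\bar z^\tau-\sigma\bar z^\sigma=(\tau-\sigma)a^\sigma$, we may set

$$
v=\tau(a^\sigma-\bar z^\tau)=\sigma(a^\sigma-\bar z^\sigma),\qquad\text{and then}\qquad \bar z^\tau-\bar z^\sigma=\Big(\frac1\sigma-\frac1\tau\Big)v .
$$

The last coordinate of $f^\tau-f^\sigma$ is zero, so Assm. 1 gives

$$
D(a^\sigma,\tau)-D(a^\sigma,\sigma)=\langle f^\tau-f^\sigma,v\rangle
=\frac{\sigma\tau}{\tau-\sigma}\,\big\langle r(\bar\mu^\tau)-r(\bar\mu^\sigma),\,\bar\mu^\tau-\bar\mu^\sigma\big\rangle\le0 .\qquad∎
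$$

*Proof of Thm. 1.* By Eq. (3), it suffices to show that $G\le G(1)$ on $[1,\infty)$. The running average of a bounded function is Lipschitz on $[1,\infty)$, and $r$ is differentiable. Hence, for each fixed $\tau\ge1$,

$$
\|f^\tau-f^\sigma\|=\mathcal O(|\tau-\sigma|)\qquad\text{as }\sigma\to\tau. \tag{4}
$$

In particular, $D$ and $G$ are continuous.

Suppose that $G(S)>G(1)$ for some $S>1$. For small $\varepsilon>0$, the function $G(s)-\varepsilon s$ then attains its maximum over $[1,S]$ at some $\tau>1$. Fix this $\tau$. By compactness, there is a sequence $\sigma\uparrow\tau$ along which the window averages $a^\sigma$ converge to some $a\in K$.

The point $a$ is optimal at time $\tau$. Indeed, for $y\in K$ and $s\in(\sigma,\tau]$, optimality of $z^s$ gives

$$
\langle f^\tau,y-z^s\rangle\le\langle f^\tau-f^s,y-z^s\rangle\le\operatorname{diam}(K)\,\|f^\tau-f^s\| .
$$

Averaging over $s$ and passing to the limit gives $\langle f^\tau,y-a\rangle\le0$. Thus $G(\tau)=D(a,\tau)$.

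The choice of $\tau$, Lemma 2 and Eq. (4) now give, along the sequence,

$$
\varepsilon(\tau-\sigma)\le G(\tau)-G(\sigma)\le D(a,\tau)-D(a,\sigma)
\le\underbrace{\|\tau f^\tau-\sigma f^\sigma\|}_{\mathcal O(\tau-\sigma)}\;\underbrace{\|a-a^\sigma\|}_{\to\,0}.
$$

Dividing by $\tau-\sigma$ and passing to the limit yields $\varepsilon\le0$, a contradiction. ∎

**Consequences.** The proof of Eich et al. passes through the inequality $\frac{\mathrm d}{\mathrm d\tau}\mathcal E^{\mathrm{RE}}\le-\mathcal E^{\mathrm{RE}}/\tau$. Restarting the path recovers its integrated form.

**Corollary 1.** *In the setting of Thm. 1, $\tau\,\mathcal E^{\mathrm{RE}}(\bar\pi^\tau)$ is nonincreasing on $[1,\infty)$.*

Thm. 1 applies to every FP path, so uniqueness of the path plays no role. For completeness, we also record existence.

**Proposition 1.** *Under Assms. 1 and 2, for every $\alpha>0$ and $\pi^0\in\Pi$ there is an FP path with softmax best responses.*

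**Receding horizon equilibria.** With lookahead $H$, there is one sub-MFG for each $t\in\mathcal T$. It starts at time $t$ and has at most $H+1$ reward terms. The sequential algorithm of Eich et al. (2024) runs FP for time $\tau$ on each sub-MFG in turn. The first starts from $\mu_0$, and each later one starts from the distribution that the preceding output reaches after one step. The RH exploitability is the sum of the exploitabilities of these outputs in their sub-MFGs. The following is their Thm. 3 with an explicit rate.

**Corollary 2.** *Under Assms. 1 and 2, let $\Delta=\max R-\min R$, with both extrema taken over all times and arguments. The RH exploitability of sequential FP with run time $\tau\ge1$ per sub-MFG is at most*

$$
\frac{T(H+1)\,(\Delta+\alpha\log|\mathcal U|)}{\tau}.
$$

## 4 Connections to Earlier Proofs

**What is removed.** The shortest earlier route known to us rewrites the MFG in state-action occupation measures and repeats the Lyapunov calculation of Hofbauer and Sandholm (2007, 2009) for perturbed best responses. That reduction needs the content of Lemma 1 as well. The table compares the remaining work.

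| Ingredient | Eich et al. | Hofbauer–Sandholm route | This paper |
|---|---|---|---|
| Evolution equation for $\bar\pi^\tau$ | yes | no | no |
| Derivative of the entropy, requiring positive probabilities | yes | yes | no |
| Envelope theorem | yes | yes | no |
| Continuity of the best response | yes | yes | no |
| Use of monotonicity | through the Jacobian | through the Jacobian | as assumed, at two points |
| Final step | Gronwall | Gronwall | maximum on an interval |

Alternatively, after adding the coordinate $c$, one could invoke the gap decay for unregularized variational inequalities (Chen, Kizilkale, and Arcak 2024; Hough 2026, Lemma 2). That result contains the main difficulty, since it rests on differentiating a nonsmooth maximum almost everywhere. It also assumes a $C^1$ operator, which Assm. 1 does not provide.

**What is borrowed.** The quantity $G(\tau)/\tau$ is the classical gap function of the works cited in the introduction. The first claim of Lemma 1 is in Perrin et al. (2020). The second expresses the known concavity of conditional entropy in the occupation measure (e.g., Neu, Jonsson, and Gómez 2017). The extra coordinate is the usual epigraph device of convex optimization. Bounding a difference of maxima at one maximizer is the elementary first step of envelope arguments, and subtracting $\varepsilon s$ is the textbook way to prove monotonicity from one-sided estimates.

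Lemma 2 is a finite-window form of what Hofbauer and Sandholm (2009) call self-defeating externalities. For a single discrete step, the identity defining $v$ is familiar from Frank–Wolfe analyses, e.g., the proof of Thm. 13 in Hough (2026). What we have not seen elsewhere is the use of the window average and its limit as comparison points, which removes the differential calculus from the proof.

**Scope of the argument.** The proof uses differentiability only through Eq. (4), and entropy only through the continuity and concavity of $h_{t,x}$. It therefore applies unchanged to any FP path in the following cases:

- The monotone reward $r$ is Lipschitz but not differentiable.
- The entropy is replaced by any continuous concave function on $\mathcal P(\mathcal U)$.
- The reward is $r_t(x,\nu)=-\eta\log\nu(x)$ with $\eta>0$, as in the random benchmark of Eich et al. (2024), and every $\mu^{\pi^0}_t$ has full support. Here $r$ is only evaluated at $\bar\mu^\tau\ge\mu^{\pi^0}/\tau>0$, where it is smooth.

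## 5 Conclusion

The $\mathcal O(1/\tau)$ rate of continuous-time FP in monotone MFGs follows from two facts. Merging past policies into one does not lower the regularized payoff, and the regret with respect to a window's average play does not grow across that window. Neither fact requires a derivative, so the regularized and unregularized theorems have the same proof. Like the original theorem, ours concerns continuous algorithm time and MF-independent transitions. It does not address the quantal response equilibria of Eich et al. (2024), whose responses need not maximize $J_\alpha$.

## A Proof of Corollary 1

Fix $\sigma\ge1$. Define $\tilde\pi^s=\bar\pi^\sigma$ for $s\le1$ and $\tilde\pi^s=\pi^{\sigma s}$ for $s>1$. Write $m(\pi)=(\mu^\pi_t(x)\,\pi_t(u\mid x))_{t,x,u}$. Lemma 1 and Eq. (2) give $m(\bar\pi^\sigma)=\frac1\sigma\int_0^\sigma m(\pi^s)\,\mathrm ds$. Hence, for $\lambda\ge1$,

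$$
\frac1\lambda\int_0^\lambda m(\tilde\pi^s)\,\mathrm ds=\frac1{\sigma\lambda}\int_0^{\sigma\lambda}m(\pi^s)\,\mathrm ds .
$$

The averages of the new path at time $\lambda$ are therefore $\bar\mu^{\sigma\lambda}$ and $\bar\pi^{\sigma\lambda}$, so it is an FP path with initial policy $\bar\pi^\sigma$. Thm. 1 gives $\lambda\,\mathcal E^{\mathrm{RE}}(\bar\pi^{\sigma\lambda})\le\mathcal E^{\mathrm{RE}}(\bar\pi^\sigma)$. For $\tau\ge\sigma$, take $\lambda=\tau/\sigma$. ∎

## B Proof of Proposition 1

For $\mu\in\mathcal P(\mathcal X)^{\mathcal T}$, the softmax best response is

$$
b(\mu)_t(u\mid x)=\exp\big((Q_t(x,u)-V_t(x))/\alpha\big),
$$

where $V_T=0$ and

$$
Q_t(x,u)=R_t(x,u,\mu_t)+\sum_{x'}p_t(x'\mid x,u)V_{t+1}(x'),\qquad V_t(x)=\alpha\log\sum_u e^{Q_t(x,u)/\alpha}.
$$

These formulas show that $b$ and $B(\mu)=\mu^{b(\mu)}$ are continuous. Let $P$ be the Euclidean projection onto the compact convex set $\mathcal P(\mathcal X)^{\mathcal T}$. The equation

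$$
\dot w(\tau)=B\big(P(w(\tau)/\tau)\big),\qquad w(1)=\mu^{\pi^0},
$$

has a bounded continuous right-hand side. By Peano's theorem, it has a solution on $[1,\infty)$. Since $w(\tau)/\tau$ is an average of points of $\mathcal P(\mathcal X)^{\mathcal T}$, it is fixed by $P$. Setting $\pi^s=\pi^0$ for $s\le1$ and $\pi^s=b(w(s)/s)$ for $s>1$ gives an FP path with $\bar\mu^\tau=w(\tau)/\tau$ for $\tau\ge1$. ∎

## C Proof of Corollary 2

The number $\Delta$ is finite by continuity and compactness. Each sub-MFG satisfies Assms. 1 and 2, whatever its initial distribution. It has at most $H+1$ reward terms, and $0\le\mathcal H\le\log|\mathcal U|$. Every policy in it therefore has exploitability at most $(H+1)(\Delta+\alpha\log|\mathcal U|)$. This bound is uniform in the initial distribution, so it does not matter that this distribution depends on the earlier runs and on $\tau$. Applying Thm. 1 to each of the $T$ sub-MFGs and summing proves the claim. ∎
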